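# The Price of Missing Covariates in Gaussian Linear Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian linear prediction when covariates are missing independently, both in training and at test time. Suppose that each of $d$ covariates has variance at most one and is missing with probability $q\le 1/2$. Suppose also that the eigenvalues of the covariance matrix are at least $\lambda\in[1/d,1/16]$. With $n$ labeled and $N$ unlabeled incomplete samples, we prove that the minimax excess risk over the Bayes predictor is
$$\min\Big\{1,\ \frac dn+\frac q\lambda\cdot\frac{d}{n+N}\Big\}$$
up to logarithmic factors. Thus the price of missingness is linear in $q/\lambda$, does not involve the largest eigenvalue, and can be paid entirely with incomplete unlabeled data. A polynomial-time two-stage estimator attains the rate without knowing the missing probabilities. Its analysis rests on a correlation inequality for inverses of random principal submatrices.

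## 1 Introduction

Covariates are often missing when a model is used, as well as when it is trained. Even in a Gaussian linear model, the Bayes predictor then has a different coefficient vector for each of the $2^d$ observation patterns [10, 11]. Fitting the patterns separately gives a risk bound governed by $\sum_S\min\{\mathbb P(S),d/n\}$ [1]. If each coordinate is missing with probability $1/2$, this bound is trivial until $n$ is of order $d2^d$. Regression on zero-imputed data has only $d$ parameters, but in general it has a bias that does not vanish as $n$ grows [2, 3].

All patterns share one covariance matrix $\Sigma$, so one can instead plug in an estimate of it. The operator-norm bounds of [13] then give a risk of order $d\|\Sigma\|/(\lambda^2n)$, up to logarithms, where $\lambda$ is the smallest eigenvalue of $\Sigma$. This guarantee is weakest for strongly correlated covariates, which is when the observed coordinates say most about the missing ones.

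Two questions follow: (1) how does the best possible risk depend on the missing rate and on collinearity, and (2) can that risk be attained efficiently, with unlabeled data in place of labels?

We answer both up to logarithmic factors.

- In Section 3, we prove a minimax lower bound with a term of order $qd/(\lambda(n+N))$, up to a logarithm. This term remains even if every sample is labeled.
- In Section 4, we give a polynomial-time estimator with a matching upper bound. It replaces the factor $\|\Sigma\|/\lambda^2$ above by $1+q/\lambda$, and it adapts to unequal missing probabilities.
- In Section 5, we determine when missing values affect the rate, and how much incomplete unlabeled data removes their effect.

Two works are closest to ours. Ayme et al. [1] study the same excess risk. Their bound is minimax optimal over a larger class of models, and it does not exploit a common covariance. Risebrow and Berrett [14] obtain semi-supervised minimax rates with missing covariates. Their target is the complete-data coefficient vector, and they treat both extreme eigenvalues of $\Sigma$ as constants. Here the target is the Bayes predictor across all patterns, and the dependence on the spectrum is the main issue.

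**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive universal constants. For $S\subseteq[d]$, the vector $x_S$ is $x$ with its coordinates outside $S$ set to zero. For a symmetric matrix $A$, its principal submatrix is $A_S$, and $A^{[S]}$ is $(A_S)^{-1}$ padded with zeros to size $d\times d$. We set $A^{[\emptyset]}=0$.

## 2 Properties of the Bayes Predictor

Let $d\ge3$ and consider the model
$$y=\theta^\top x+\xi,\qquad x\sim N(0,\Sigma),\qquad \Sigma_{jj}\le1,\quad \Sigma\succeq\lambda I,\quad \operatorname{Var}(y)\le1,\tag{1}$$
where $\lambda>0$ and $\xi$ is centered Gaussian noise independent of $x$. The observed set $S$ is independent of $(x,y)$. It contains each $j$ independently with probability $\rho_j=1-q_j>0$.

The learner receives $n\ge1$ copies of $(S,x_S,y)$ and $N\ge0$ copies of $(S,x_S)$, all independent. Put $M=n+N$. The Bayes predictor and the excess risk are
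$$f^*(S,x_S)=\theta^\top\Sigma\,\Sigma^{[S]}x_S,\qquad R(\hat f)=\mathbb E\big(\hat f(S,x_S)-f^*(S,x_S)\big)^2 .$$
The expectation is over the training data and an independent test point. In particular, $f^*$ depends on $\Sigma$ as well as on $\theta$.

Define
$$\Gamma(A)=\operatorname{diag}\big(A_{jj}\,q_j/\rho_j\big),\qquad \nu=\min\{a\ge0:\Gamma(\Sigma)\preceq a\Sigma\}.$$
If all $q_j$ equal $q=1-\rho$, then $\nu\le q/(\rho\lambda)$. The following proposition shows that, on average, masking loses no more information than adding noise with covariance $\Gamma$. Up to constants, this remains true under a broad class of matrix weights.

**Proposition 1.** *Let $A\succ0$.*

*(1) $\mathbb E A^{[S]}\succeq(A+\Gamma(A))^{-1}$.*

*(2) Suppose that $F(S)\succeq0$ and $F(S\cup\{j\})\succeq e^{-1}F(S)$ for all $S$ and $j$. Then for every symmetric $B$,*
$$\mathbb E\operatorname{tr}\big(BF(S)BA^{[S]}\big)\ \ge\ e^{-2e}\operatorname{tr}\big(B\,\mathbb E[F(S)]\,B\,(A+3\Gamma(A))^{-1}\big).$$

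The proof is in Appendix A. Part (1) is a form of the ridge effect of zero imputation [2]. For increasing $F$, part (2) would follow from the usual proof of Harris's inequality [8]. We need weights that also decrease in $S$, and part (2) handles them with a constant independent of $d$.

## 3 Minimax Lower Bound

Let $\mathcal R=\inf_{\hat f}\sup R(\hat f)$, where the supremum is over the models (1) and all $q_j$ equal a known $q=1-\rho\in(0,1)$.

**Theorem 1.** *If $\lambda\le1/16$, then*
$$\mathcal R\ \ge\ c\rho^2\min\Big\{1,\ \frac dn+\frac{d}{n+N}\min\Big(\frac{q}{\rho\lambda},\frac{qd}{\log d}\Big)\Big\}.$$

The construction has about $q/\lambda$ groups of covariates, when the dimension permits. Each group encodes $y+a_j^\top z$, where $z$ is a further block of at least $d/2$ covariates. The encoding is a Gaussian form of additive secret sharing: a group reveals little unless all its members are observed. As in the tribes function [4], the group size is chosen so that about one group is complete. Prediction requires all the vectors $a_j$, while each sample is informative about roughly one of them. Appendix B turns this into a proof by the van Trees method [6].

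## 4 Two-stage Estimator

The first stage estimates the map $S\mapsto\Sigma^{[S]}$ without labels. The second is a $d$-dimensional regression. Separating covariance estimation in this way, so that unlabeled data reduce one term of the rate, appears in [17] for adversarial perturbations and in [14] for missing covariates.

The first stage follows the path $\Sigma+\lambda_tI$ and uses each estimate to precondition the next. Related iterations are used in row sampling [12] and private estimation [9]. Our deletion step is a version of outlier removal [5].

### 4.1 Estimator description

For $P\succeq0$, let $[P]$ be the quadratic form $B\mapsto\operatorname{tr}(BPBP)$ on symmetric matrices. Given a positive definite quadratic form $V$ on this space, take a $V$-orthonormal basis $(B_\alpha)$ and define
$$v(P,V)=\Big\|\sum_\alpha\big(P^{1/2}B_\alpha P^{1/2}\big)^2\Big\|.$$
This variance proxy does not depend on the basis. Set
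$$L=\log(dM/\lambda),\qquad T=\lceil\log_2(d/\lambda)\rceil,\qquad \mu=d^{-2},\qquad\tau=1/(4C_1L^2),$$
where $C_1\ge1$ is the universal constant in (7) below. Let $\lambda_t=d2^{-t}$ for $t\le T$, and let $\lambda_{T+1}=0$.

Reserve $\lceil n/2\rceil$ labeled samples for the second stage. From the remaining samples, form $T+1$ batches of size $n_0=\lfloor(N+\lfloor n/2\rfloor)/(T+1)\rfloor$. If $n_0=0$, set $\hat P\equiv0$ and skip the first stage.

**First stage.** Start with $\hat C_0=dI$, and let $\mathcal A_0$ contain all patterns. For $t=0,\dots,T$, write $P_t(S)=\hat C_t^{[S]}$ for $S\in\mathcal A_t$ and do the following.

1. Let $\mathcal I$ consist of the samples $i$ in batch $t$ with $S_i\in\mathcal A_t$, and let $V=\mu\|\cdot\|_F^2+\sum_{i\in\mathcal I}[P_t(S_i)]$. While some $i\in\mathcal I$ has $v(P_t(S_i),V)>1$, delete the first such $i$ and update $V$. Call the results $\mathcal I_t$ and $V_t$.
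2. Compute
$$\hat\Sigma_t=\arg\min_{B=B^\top}\ \mu\|B\|_F^2+\sum_{i\in\mathcal I_t}[P_t(S_i)]\big(B-x_{i,S_i}x_{i,S_i}^\top\big),$$
and set $\hat C_{t+1}=\hat\Sigma_t+\lambda_{t+1}I$.
3. Set $\mathcal A_{t+1}=\{S\in\mathcal A_t:\ v(P_t(S),V_t)\le\tau,\ (\hat C_{t+1})_S\succeq\lambda I/2\}$.

Return $\hat P(S)=\hat C_{T+1}^{[S]}$ for $S\in\mathcal A_{T+1}$, and $\hat P(S)=0$ otherwise.

**Second stage.** Clip the reserved labels to $[-\beta,\beta]$, where $\beta^2=2\log(2n)$. Regress them by least squares on the features $\hat P(S)x_S\in\mathbb R^d$. The estimator $\hat f$ is the fitted function, clipped to $[-\beta,\beta]$.

The families $\mathcal A_t$ are never enumerated. Membership is tested using the stored matrices and forms. Training and prediction therefore take $\operatorname{poly}(d,M,\log(1/\lambda))$ arithmetic operations.

### 4.2 Convergence rate

**Theorem 2.** *Under (1), for arbitrary $q_1,\dots,q_d\in[0,1)$ and an independent test pattern $S$,*
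$$\mathbb E\big\|\Sigma^{1/2}\big(\hat P(S)-\Sigma^{[S]}\big)\Sigma^{1/2}\big\|^2\le CL^7\,\frac{d\,(1+\min(\nu,d))}{n+N}.$$

**Theorem 3.** *Under the same conditions,*
$$R(\hat f)\le CL^7\Big(\frac dn+\frac{d\min(\nu,d)}{n+N}\Big).$$

Both proofs are in Appendix C. The information in a sample about $\Sigma$ is a product of two inverse submatrices. Bounding both factors in the worst direction would cost $\nu^2$. Proposition 1(2) lets us pay $\nu$ for one factor and average the other over the test pattern, even after poorly estimated patterns have been discarded.

**Remark 1.** The estimator uses neither the $q_j$ nor $\nu$. Since $\nu$ is defined by the true covariance, supplying a conservative value of $\lambda$ changes only $L$.

**Example 1 (Factor models).** Let $\Sigma=\Lambda\Lambda^\top+\Psi$ have unit diagonal, where $\Lambda$ has any rank and $\Psi\succeq I/2$. If all $q_j\le1/2$, then $\nu\le2$, and Theorem 3 gives the rate $d/n$ up to logarithms. Here $\|\Sigma\|$ can be of order $d$, in which case the plug-in bound of Section 1 is of order $d^2/n$.

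The zero predictor has excess risk at most one, so Theorems 1 and 3 give the minimax rate.

**Corollary 1.** *Let $q\le q_0<1$ and $1/d\le\lambda\le1/16$. Up to powers of $\log(dM)$ and constants depending on $q_0$,*
$$\mathcal R\asymp\min\Big\{1,\ \frac dn+\frac q\lambda\cdot\frac d{n+N}\Big\}.$$
*For fixed $q\in(0,1)$, the formula extends to all $\lambda\le1/16$, up to powers of $L$, with $1/\lambda$ replaced by $\min(1/\lambda,d)$.*

## 5 Consequences of the Rate

The statements in this section hold up to logarithms, in the first range of Corollary 1, when the rate is below one.

### 5.1 When missing values hurt

Without unlabeled data, the rate is $(1+q/\lambda)\,d/n$. The complete-data rate $d/n$ is therefore attainable exactly when $q\lesssim\lambda$. In that regime, all the pattern-specific regressions can be learned, on average over patterns, at the cost of one regression. This holds even if no training sample is complete and no pattern occurs twice.

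### 5.2 Replacing labels with incomplete unlabeled data

Excess risk $\epsilon$ requires $d/\epsilon$ labels and $(1+q/\lambda)\,d/\epsilon$ samples in total, and these amounts suffice. When $q\gg\lambda$, an unlabeled sample of size $N\asymp nq/\lambda$ is thus necessary and sufficient to restore the rate $d/n$. The unlabeled records may be just as incomplete as the labeled ones.

## 6 Conclusions and Future Directions

Under independent missingness, the ratio $q/\lambda$ determines the additional sample cost of Gaussian linear prediction. This cost is attainable in polynomial time and requires no additional labels.

We have not optimized the logarithms. Our bounds also do not match when $q\to1$, or when $q\to0$ and $\lambda\ll1/d$ together. Another direction is to extend Proposition 1 to weakly dependent masks, since the upper bound uses independence between mask coordinates only through that proposition.

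## References

1. A. Ayme, C. Boyer, A. Dieuleveut, E. Scornet. Minimax rate of consistency for linear models with missing values. arXiv:2202.01463, 2022.
2. A. Ayme, C. Boyer, A. Dieuleveut, E. Scornet. Naive imputation implicitly regularizes high-dimensional linear models. ICML, 2023.
3. A. Ayme, C. Boyer, A. Dieuleveut, E. Scornet. Random features models: a way to study the success of naive imputation. arXiv:2402.03839, 2024.
4. M. Ben-Or, N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. FOCS, 1985.
5. J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. *J. Comput. Syst. Sci.*, 2004.
6. R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
7. L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
8. T. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.
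9. G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT, 2019.
10. M. Le Morvan, J. Josse, T. Moreau, E. Scornet, G. Varoquaux. NeuMiss networks: differentiable programming for supervised learning with missing values. NeurIPS, 2020.
11. M. Le Morvan, N. Prost, J. Josse, E. Scornet, G. Varoquaux. Linear predictor on linearly-generated data with missing values: non consistency and solutions. AISTATS, 2020.
12. M. Li, G. Miller, R. Peng. Iterative row sampling. FOCS, 2013.
13. K. Lounici. High-dimensional covariance matrix estimation with missing observations. *Bernoulli*, 2014.
14. B. Risebrow, T. Berrett. Semi-supervised linear regression with missing covariates. arXiv:2602.13729, 2026.
15. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
16. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
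17. Y. Xing, R. Zhang, G. Cheng. Adversarially robust estimate and risk analysis in linear regression. arXiv:2012.10278, 2020.

## Appendix A. Proofs in Section 2

For a function $F$ of patterns, write $\Delta_jF(S)=F(S\cup\{j\})-F(S\setminus\{j\})$. For $A\succ0$,
$$a^\top A^{[S]}a=\max_{\operatorname{supp}(u)\subseteq S}\ \big(2a^\top u-u^\top Au\big).\tag{2}$$
Hence $A^{[S]}$ increases in $S$, decreases in $A$, and satisfies $A^{[S]}\preceq A^{-1}$. Also $A^{[S]}AA^{[S]}=A^{[S]}$. For $j\in S$, block inversion gives
$$\Delta_jA^{[S]}=\frac{A^{[S]}e_je_j^\top A^{[S]}}{(A^{[S]})_{jj}},\qquad (A^{[S]})_{jj}\ge\frac1{A_{jj}}.\tag{3}$$

*Proof of Proposition 1.* For part (1), insert $u_j=w_j1\{j\in S\}/\rho_j$ in (2). The expectation is $2a^\top w-w^\top(A+\Gamma(A))w$. Now maximize over $w$.

For part (2), let $\tilde A=A+\operatorname{diag}(q_jA_{jj})$ and $Y(S)=\tilde A^{[S]}\preceq A^{[S]}$. Since $\tilde A_{jj}\le2A_{jj}$, part (1) gives $\mathbb EY\succeq(A+3\Gamma(A))^{-1}$. By (3),
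$$\sum_{j\in S}q_j\Delta_jY(S)\preceq Y(S)\operatorname{diag}(q_j\tilde A_{jj})Y(S)\preceq2Y(S)\tilde AY(S)=2Y(S).\tag{4}$$

Write $\langle X,X'\rangle=\operatorname{tr}(BXBX')$, which is nonnegative when $X,X'\succeq0$. For $u\in[0,1]$, couple two copies $S,S'$ of the mask, independently across coordinates. With probability $u$ the two $j$th indicators are equal, and otherwise they are independent. Let $\phi(u)=\mathbb E\langle F(S),Y(S')\rangle$.

The probability that the $j$th indicators equal $(a,b)$ has derivative $(-1)^{a+b}\rho_jq_j$ in $u$. Therefore
$$\phi'(u)=\sum_j\rho_jq_j\,\mathbb E\langle\Delta_jF(S),\Delta_jY(S')\rangle\ \ge\ -\sum_j\rho_jq_j\,\mathbb E\langle F(S\setminus\{j\}),\Delta_jY(S')\rangle .$$
The last bracket does not depend on the $j$th indicators, so we may replace $\rho_j$ by $1\{j\in S'\}$ inside the expectation. Using $F(S\setminus\{j\})\preceq eF(S)$ and (4), we get $\phi'\ge-2e\phi$. Thus
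$$\mathbb E\langle F(S),A^{[S]}\rangle\ge\phi(1)\ge e^{-2e}\phi(0)=e^{-2e}\langle\mathbb EF,\mathbb EY\rangle.\qquad\square$$

## Appendix B. Proofs in Section 3

We prove Theorem 1 by bounding $\mathcal R$ below by each of its two terms.

### B.1 The labeled term

Take $\Sigma=I$, $\operatorname{Var}(\xi)=1/2$ and $\theta\in\{\pm\delta\}^d$, with $\delta^2=1/(8\max(n,d))$. The functions $x_j1\{j\in S\}$ are orthogonal with squared norm $\rho$. Projecting $\hat f$ on their span gives an estimator $\hat\theta$ with $R(\hat f)\ge\rho\,\mathbb E\|\hat\theta-\theta\|^2$.

Even with all covariates revealed, neighboring values of $\theta$ give data laws with Kullback–Leibler divergence $4n\delta^2\le1/2$. Assouad's lemma [16] then says that the expected number of wrong signs is at least $cd$ in the worst case. Hence $\mathcal R\ge c\rho\min(1,d/n)$.

### B.2 The covariance term

Let $m=\lfloor\min\{q/(\rho\lambda),\,qd/(4\log d)\}\rfloor$. If $m<2$, Section B.1 already proves the theorem. Otherwise it suffices to show that $\mathcal R\ge c\rho^2\min(1,dm/M)$.

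**The models.** Set
$$r=\Big\lceil\frac{\log m}{\log(1/\rho)}\Big\rceil,\qquad k=d-mr,\qquad h=\frac1{4\lambda}-3\ge\frac1{16\lambda}.$$
Then $\rho/m\le\rho^r\le1/m$. Also $r\le2(\log d)/q$, so $k\ge d/2\ge m$.

Take independent $y\sim N(0,1)$, $z\sim N(0,I_k)$ and $\zeta_1,\dots,\zeta_m\sim N\big(0,(1+h)I_r-h\mathbf 1\mathbf 1^\top/r\big)$. For $A\in\mathbb R^{m\times k}$ with rows $a_j^\top$ and $\|A\|\le1/2$, let
$$x=(z,x^{(1)},\dots,x^{(m)}),\qquad x^{(j)}=(y+a_j^\top z)\,\mathbf 1/\sqrt r+\zeta_j .$$
Each coordinate has variance at most $h+3$. At $A=0$ the covariance is at least $I$. For general $A$, the vector is the image of that at $A=0$ under a linear map within $1/2$ of the identity, so its covariance is at least $I/4$. Thus $(2\sqrt\lambda\,x,y)$ satisfies (1). This known rescaling does not affect prediction, and we omit it.

**One sample.** Suppose that $s_j$ coordinates of $x^{(j)}$ are observed. Their sum, suitably normalized, is
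$$w_j=\sqrt{\gamma_j}\,(y+a_j^\top z)+N(0,1),\qquad\gamma_j=\frac{s_j}{r+h(r-s_j)}\le1 .$$
The component orthogonal to $\mathbf 1$ is independent noise whose law does not involve $A$. If $s_j=0$, let $w_j$ be an artificial independent standard normal variable.

We have $\gamma_j=1$ when $s_j=r$, and $\gamma_j\le2s_j/(h(r-s_j+1))$ otherwise. The identity $\binom rs\frac{s}{r-s+1}=\binom r{s-1}$ gives $\mathbb E\frac{s_j}{r-s_j+1}\le\rho/q$. Consequently
$$\mathbb E\gamma_j\le\rho^r+\frac{2\rho}{qh}\le\frac{33}m .$$
Define $b_0=\gamma/(1+\sum_j\gamma_j)\in\mathbb R^m$. By Jensen's inequality,
$$\mathbb E\|b_0\|^2\ge m\rho^r\,\mathbb E\Big(2+\sum_{j\ge2}\gamma_j\Big)^{-2}\ge\rho/35^2 .$$

**The Bayes predictor.** Let $O$ index the observed coordinates of $z$, and let $A'$ consist of the columns of $A$ outside $O$. Put $D=\operatorname{diag}(\sqrt{\gamma_j})$, $\Xi_0=I+D\mathbf 1\mathbf 1^\top D$ and $\Xi=\Xi_0+DA'A'^\top D$. Gaussian conditioning gives
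$$f_A^*=\mathbf 1^\top D\,\Xi^{-1}w-b^\top Az_O,\qquad b=D\,\Xi^{-1}D\mathbf 1 .$$
Since $b_0=D\Xi_0^{-1}D\mathbf 1$, the resolvent identity gives $b=b_0-D\Xi_0^{-1}DA'A'^\top b$. The matrix multiplying $b$ has norm at most $1/4$, so $b^\top b_0\ge\|b_0\|^2/2$.

Evaluate these quantities at the test point and set $H=b_0z_O^\top$. Moving $A$ in direction $H$ leaves $A'$ unchanged. With the observed covariates held fixed,
$$-\partial_Hf_A^*=b^\top b_0\,\|z_O\|^2\ge\|H\|_F^2/2 .$$
Moreover, $\kappa:=\mathbb E\|H\|_F^2=\rho k\,\mathbb E\|b_0\|^2\ge c\rho^2k$.

**The prior.** Let $\varphi$ be the density of an $m\times k$ matrix with independent $N(0,1/(256k))$ entries. Under $\varphi$, $\mathbb E\|A\|\le(\sqrt m+\sqrt k)/(16\sqrt k)\le1/8$. Let $\chi$ equal $1$ on $[0,1/4]$, equal $0$ on $[1/2,\infty)$, and be linear in between.

Take the prior $\pi(A)\propto\chi(\|A\|)^2\varphi(A)$. Its normalizing constant is at least $1/2$ by Markov's inequality. Since $\chi$ is 4-Lipschitz, every fixed $H$ satisfies
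$$\mathbb E_\pi(\partial_H\log\pi)^2=4\int(\partial_H\sqrt\pi)^2\le16(16+64k)\|H\|_F^2 .$$

**The Bayes risk.** Let $\mathcal Z$ contain the masks, the values $(y,z)$ and the orthogonal noise components of all $M$ training points and the test point. It is independent of $A$ and determines $H$. Given $\mathcal Z$, the prediction $\hat f$ is a function of the $w$'s. We may assume that its Bayes risk is finite.

Let $\mathcal S$ be the derivative, in direction $H$, of the joint log density of $A$ and all the $w$'s given $\mathcal Z$. The prior is Lipschitz with compact support, so integration by parts in $A$ gives
$$\big|\mathbb E[(\hat f-f_A^*)\mathcal S]\big|=\big|\mathbb E\,\partial_Hf_A^*\big|\ge\kappa/2 .$$
Given $(A,\mathcal Z)$, the likelihood scores are independent and centered. That of sample $i$ has variance $\sum_j\gamma_{ij}(Hz_i)_j^2$. Each training point therefore contributes at most $33\kappa/m$ to $\mathbb E\mathcal S^2$. The test point contributes at most $\mathbb E\|b_0\|^2\,\mathbb E\|z_O\|^4\le(k+2)\kappa$, and the prior contributes at most $Ck\kappa$. By Cauchy–Schwarz,
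$$\mathbb E(\hat f-f_A^*)^2\ge\frac{c\kappa}{k+M/m}\ge c\rho^2\min\Big(1,\frac{dm}M\Big).\qquad\square$$

## Appendix C. Proofs in Section 4

Put $\Sigma_t=\Sigma+\lambda_tI$, $Q_t(S)=\Sigma_t^{[S]}$ and $K=1+3\nu$. Then $\Sigma_t\preceq2\Sigma_{t+1}$ for $t\le T$. The definition of $\nu$ implies $q_j/\rho_j\le\nu$. Hence $\Gamma(\Sigma_t)\preceq\nu\Sigma_t$, and
$$(\Sigma_t+3\Gamma(\Sigma_t))^{-1}\succeq\Sigma_t^{-1}/K.$$

We identify quadratic forms with operators through the Frobenius inner product. If $P=\sum_lp_lp_l^\top$, then
$$v(P,V)=\sup_{uu^\top\preceq P}\sum_\alpha u^\top B_\alpha PB_\alpha u=\sup_{uu^\top\preceq P}\ \sum_l\sup_{B\ne0}\frac{(p_l^\top Bu)^2}{V(B)}.\tag{5}$$
Thus $P\preceq aP'$ and $V\succeq bV'$ imply $v(P,V)\le(a^2/b)\,v(P',V')$. In that case also $[P]\preceq a^2[P']$. Bounding the norm by the trace gives $v(P,V)\le\operatorname{tr}(V^{-1}[P])$.

We use two standard inequalities from [15].

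- **Gaussian series.** Let $Y_a$ be fixed $d_1\times d_2$ matrices and let $g_a$ be independent standard normal variables. For $p\ge\max\{2,\log(d_1+d_2)\}$, the $L^p$ norm of $\|\sum g_aY_a\|$ is at most $C\sqrt p\,\max\{\|\sum Y_aY_a^\top\|,\|\sum Y_a^\top Y_a\|\}^{1/2}$.
- **Matrix Chernoff.** Let $X_i$ be independent $D\times D$ matrices with $0\preceq X_i\preceq sI$ and $\sum\mathbb EX_i=I$. Then $\sum X_i\succeq I/2$ with probability at least $1-De^{-1/(8s)}$.

### C.1 A large family of informative patterns

**Lemma 1.** *For $t=0,\dots,T$, let $E_t\succ0$ and $0\preceq H_t(S)\preceq aE_t$ be $D\times D$ matrices. For every $\eta>0$ there are functions $\ell$ and $\omega=e^{-\ell/\eta}$ such that, with $W_t=E_t+\mathbb E[\omega H_t]$,*
$$\ell(S)=\sum_t\operatorname{tr}\big(W_t^{-1}H_t(S)\big)\ \text{ for all }S,\qquad\mathbb P(\ell>\eta)\le\frac{4(T+1)D\log(1+a)}\eta .$$

*Proof.* Over nonnegative weights on the patterns of positive probability, minimize
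$$\sum_t\log\det\big(E_t+\mathbb E[\omega H_t]\big)+\eta\,\mathbb E[\omega\log\omega-\omega+1].$$
The objective is continuous and coercive, so a minimizer exists. It is positive, because $\omega\log\omega$ has derivative $-\infty$ at zero. Stationarity gives $\omega=e^{-\ell/\eta}$. We extend $\ell$ and $\omega$ to null patterns by the stated formulas.

Comparison with $\omega\equiv1$ bounds the entropy term by $(T+1)D\log(1+a)$. Its integrand is nonnegative, and it is at least $1-2/e>1/4$ when $\ell>\eta$. $\square$

**Lemma 2.** *Suppose $n_0\ge1$. For every $s\in(0,1]$ there is a deterministic family $\mathcal G$ of patterns with*
$$\mathbb P(S\notin\mathcal G)\le CL^3\,\frac{d\min(K,d)}{n_0s}$$
*such that the forms $J_t=\mu\|\cdot\|_F^2+n_0\,\mathbb E\big(1_{\mathcal G}(S)[Q_t(S)]\big)$ satisfy*
$$v(Q_t(S),J_t)\le s,\qquad[Q_t(S)]\preceq sJ_t\qquad(S\in\mathcal G,\ t\le T).\tag{6}$$

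*Proof.* If the probability bound is at least one, take $\mathcal G$ empty. Assume from now on that it is less than one.

**Case 1: $K\le d$.** Apply Lemma 1 with $H_t=Q_t$, $E_t=\Sigma_t^{-1}/K$, $a=K$ and $\eta=c_0n_0s/(KL)$, where $c_0$ is a small constant. If $C$ is large relative to $1/c_0$, our assumption gives
$$\eta\ge8(T+1)d\log(1+K)\ge(T+1)K.$$
In particular, $\mathbb P(\ell>\eta)\le1/2$ and $\mathbb E\omega\ge1/(2e)$.

The matrix $\Delta_jQ_t$ has rank at most one and lies between $0$ and $\Sigma_t^{-1}$. Also $W_t^{-1}\preceq K\Sigma_t$. Hence $\Delta_j\ell\le(T+1)K\le\eta$, which means that $\omega(S\cup\{j\})\ge\omega(S)/e$.

We now apply Proposition 1(2) twice, with $A=\Sigma_t$. Taking $B=I$ and $F=\omega uu^\top$ for arbitrary $u$ gives $\mathbb E[\omega Q_t]\succeq cE_t$. It follows that $\mathbb E[\omega Q_t]\succeq cW_t$. Taking $F=\omega Q_t$ then gives, for a universal $c_1\in(0,1/2]$,
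$$\mathbb E\big(\omega[Q_t]\big)\succeq c_1U_t,\qquad U_t(B):=K^{-1}\operatorname{tr}(BW_tB\Sigma_t^{-1}).$$
For every pattern we also have $[Q_t(S)]\preceq[\Sigma_t^{-1}]\preceq K^2U_t$.

Let $\mathcal G=\{\omega\ge c_1/(2K^2)\}$. This family contains $\{\ell\le\eta\}$, so Lemma 1 gives the probability bound. Its complement contributes at most $c_1U_t/2$ to $\mathbb E(\omega[Q_t])$. Since $\omega\le1$, we obtain $J_t\succeq c_1n_0U_t/2$.

By Cauchy–Schwarz,
$$(p^\top Bu)^2\le K\,(p^\top W_t^{-1}p)\,(u^\top\Sigma_tu)\,U_t(B).$$
If $uu^\top\preceq Q_t(S)$, then $u^\top\Sigma_tu\le1$. Thus (5) gives $v(Q_t(S),U_t)\le K\ell(S)$. On $\mathcal G$ we have $\ell\le C\eta L$, and therefore
$$v(Q_t(S),J_t)\le CK\eta L/n_0,\qquad [Q_t(S)]\preceq(CK^2/n_0)J_t.$$
The constants in this display do not depend on $c_0$. Since $K\le\eta$, (6) holds when $c_0$ is small enough.

**Case 2: $K>d$.** Apply Lemma 1 in dimension $D\le d^2$, with $H_t=[Q_t]$, $E_t=(\mu/n_0)I$, $a=n_0/(\mu\lambda^2)$ and $\eta=c_0n_0s/L$. Let $\mathcal G=\{\omega\ge1/(3a)\}$. This family contains $\{\ell\le\eta\}$, which gives the probability bound.

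Its complement contributes at most $E_t/3$ to $\mathbb E[\omega H_t]$, so $J_t\succeq n_0W_t/2$. For $S\in\mathcal G$,
$$\operatorname{tr}\big(J_t^{-1}[Q_t(S)]\big)\le2\eta\log(3a)/n_0\le s.$$
This implies both parts of (6). $\square$

### C.2 A bound for Gaussian quadratic forms

**Lemma 3.** *Let $F_\alpha$ and $G_\alpha$ be symmetric matrices of sizes $d$ and $D$. Suppose that $\|\sum G_\alpha^2\|\le1$ and that $\|\sum a_\alpha G_\alpha\|_F\le\|a\|$ for all $a$. Let $g\sim N(0,I_D)$, $v=\|\sum F_\alpha^2\|$ and*
$$X=\sum_\alpha F_\alpha\,(g^\top G_\alpha g-\operatorname{tr}G_\alpha).$$
*Then $\mathbb P(\|X\|>Cp\sqrt v)\le e^{-p}$ for $p\ge\max\{2,\log(2dD)\}$.*

*Proof.* Let $g'$ be an independent copy of $g$, and put $u=(g+g')/\sqrt2$ and $u'=(g-g')/\sqrt2$. These are independent standard Gaussian vectors. By Jensen's inequality, the $L^p$ norm of $\|X\|$ is at most twice that of $\|\sum_{a,b}u_au'_bA_{ab}\|$, where $A_{ab}=\sum_\alpha(G_\alpha)_{ab}F_\alpha$.

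The Gram matrix of the $G_\alpha$ is at most $I$, so $\sum A_{ab}^2\preceq\sum F_\alpha^2$. The block matrix $\mathbf A=(A_{ab})=\sum G_\alpha\otimes F_\alpha$ has norm at most $\|\sum G_\alpha^2\|^{1/2}\sqrt v\le\sqrt v$, by the operator Cauchy–Schwarz inequality.

Let $Y_a$ be the $a$th block column of $\mathbf A$. Given $u$, the Gaussian series inequality in $u'$ gives the bound $C\sqrt p\,\|\sum u_aY_a\|$. Now $\sum Y_a^\top Y_a=\sum A_{ab}^2$ and $\sum Y_aY_a^\top=\mathbf A^2$. A second application therefore bounds the $L^p$ norm by $Cp\sqrt v$. Markov's inequality finishes the proof. $\square$

### C.3 Proof of Theorem 2

If $n_0=0$, then $M\le CL$ and the claim is trivial. Otherwise $n_0\ge cM/L$. Call the masks in the $T+1$ batches, together with the test mask, the *tracked* patterns. Define
$$\varepsilon_t(S)=\big\|Q_t(S)^{1/2}(\hat C_t-\Sigma_t)Q_t(S)^{1/2}\big\|.$$
Since $\|\Sigma\|\le d$, we have $\varepsilon_0\le1/2$. Whenever $\varepsilon_t(S)\le1/2$, we have $\frac23Q_t(S)\preceq P_t(S)\preceq2Q_t(S)$.

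**Step 1: retained patterns are accurate.** Condition on all masks and on the batches before $t$. Suppose that $\varepsilon_t\le1/2$ for all tracked patterns in $\mathcal A_t$. The set $\mathcal I_t$ and the form $V_t$ are now fixed. The complete covariates in batch $t$ are $x_i=\Sigma^{1/2}g_i$, with independent standard Gaussian $g_i$.

Write $P_i=P_t(S_i)$ and take a $V_t$-orthonormal basis $(B_\alpha)$. Since $P_ix_{i,S_i}=P_ix_i$, the normal equations give
$$\hat\Sigma_t-\Sigma=\sum_\alpha B_\alpha\Big(2(g^\top G_\alpha g-\operatorname{tr}G_\alpha)-\mu\operatorname{tr}(B_\alpha\Sigma)\Big),\qquad G_\alpha=\frac12\bigoplus_{i\in\mathcal I_t}\Sigma^{1/2}P_iB_\alpha P_i\Sigma^{1/2},$$
where $g$ stacks the $g_i$. Because $P_i\preceq2\Sigma^{-1}$, each matrix $P_i^{1/2}\Sigma^{1/2}/\sqrt2$ is a contraction. Hence
$$\Big\|\sum a_\alpha G_\alpha\Big\|_F^2\le V_t\Big(\sum a_\alpha B_\alpha\Big)=\|a\|^2,\qquad\Big\|\sum G_\alpha^2\Big\|\le\max_{i\in\mathcal I_t}v(P_i,V_t)\le1.$$

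Fix a tracked $S\in\mathcal A_t$. Apply Lemma 3 with $F_\alpha=P_t(S)^{1/2}B_\alpha P_t(S)^{1/2}$ and $p=10L$. (If $\mathcal I_t$ is empty, the random term vanishes.) The bias coefficients satisfy
$$\sum_\alpha\mu^2\operatorname{tr}(B_\alpha\Sigma)^2\le\mu\|\Sigma\|_F^2\le1,$$
so the bias contributes at most $\|\sum F_\alpha^2\|^{1/2}$. Finally, $Q_{t+1}(S)\preceq2Q_t(S)\preceq3P_t(S)$. Thus, with probability at least $1-e^{-10L}$,
$$\varepsilon_{t+1}(S)^2\le C_1L^2\,v(P_t(S),V_t).\tag{7}$$
The constant $C_1$ does not depend on $\tau$. If $v(P_t(S),V_t)\le\tau$, then (7) gives $\varepsilon_{t+1}(S)\le1/2$, and the eigenvalue test in step 3 of the estimator is passed.

Let $\mathcal E$ be the event that both $\varepsilon_t(S)\le1/2$ and (7) hold for all $t\le T$ and all tracked $S\in\mathcal A_t$. Induction and a union bound give $\mathbb P(\mathcal E^c)\le Ce^{-8L}$.

**Step 2: most patterns are retained.** Fix $s\in(0,\tau/18]$ and take $\mathcal G$ from Lemma 2. Apply the matrix Chernoff inequality after normalizing by $J_t$, using (6) and splitting the deterministic term into small pieces. Outside an event of probability $(T+1)d^2e^{-9L^2}\le Ce^{-6L}$,
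$$\mu\|\cdot\|_F^2+\sum_{i\in\text{batch }t}1_{\mathcal G}(S_i)[Q_t(S_i)]\succeq J_t/2\qquad\text{for all }t\le T.\tag{8}$$

Assume $\mathcal E$ and (8). We show by induction that every tracked pattern in $\mathcal G$ belongs to every $\mathcal A_t$. Suppose this holds at round $t$. As long as no sample with $S_i\in\mathcal G$ has been deleted, the current form satisfies $V\succeq\frac49\cdot\frac12J_t$. By (6), every tracked $S\in\mathcal G$ then has
$$v(P_t(S),V)\le18s\le\tau<1.$$
So no such sample is ever deleted, and these patterns belong to $\mathcal A_{t+1}$. By (7), they also satisfy $\varepsilon_{t+1}^2\le18C_1L^2s$.

**Step 3: integration.** For the test pattern, let $Z=\min\{1,\varepsilon_{T+1}(S)^2\}$ if $S\in\mathcal A_{T+1}$, and let $Z=1$ otherwise. For $u\in(0,1/4]$, Step 2 with $s=u/(18C_1L^2)$ gives
$$\mathbb P(Z>u)\le Ce^{-6L}+CL^5\,\frac{d\min(K,d)}{n_0u}.$$
After enlarging $C$, this holds for all $u\in(0,1]$. Integrating over $[1/M,1]$ yields $\mathbb EZ\le CL^7d\min(K,d)/M$.

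Let $\Phi=\|\Sigma^{1/2}(\hat P(S)-\Sigma^{[S]})\Sigma^{1/2}\|^2$. If $S\notin\mathcal A_{T+1}$, then $\Phi\le1$. If $S\in\mathcal A_{T+1}$ and $\mathcal E$ holds, then $\varepsilon_{T+1}(S)\le1/2$, and inversion gives $\Phi\le4\varepsilon_{T+1}(S)^2$. In all cases, the eigenvalue test ensures $\Phi\le(1+2d/\lambda)^2\le9e^{2L}$. Therefore $\mathbb E\Phi\le4\,\mathbb EZ+Ce^{-6L}$, which proves the theorem. $\square$

### C.4 Proof of Theorem 3

We use Theorem 11.3 of [7] in the following form. Suppose that responses are bounded by $\beta$ and have regression function $\bar f$. Let $\mathcal F$ be a linear space of functions of dimension at most $d$. Then least squares over $\mathcal F$ on $n'$ samples, clipped at $\beta$, satisfies
$$\mathbb E\|\hat f-\bar f\|_{L^2}^2\le C\beta^2\frac{d(1+\log n')}{n'}+8\inf_{f\in\mathcal F}\|f-\bar f\|_{L^2}^2 .$$

Condition on the first stage, which is independent of the reserved samples. Let $\bar f$ be the regression function of the clipped label. By Jensen's inequality and the Gaussian tail bound,
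$$\|\bar f-f^*\|_{L^2}^2\le\mathbb E(|y|-\beta)_+^2\le2e^{-\beta^2/2}=1/n .$$
Our linear space contains $f_0(S,x_S)=\theta^\top\Sigma\hat P(S)x_S$. Since $\theta^\top\Sigma\theta\le1$,
$$\|f_0-f^*\|_{L^2}^2=\mathbb E_S\big\|\Sigma^{1/2}(\hat P(S)-\Sigma^{[S]})\Sigma\theta\big\|^2\le\mathbb E_S\Phi .$$
Combining the last three displays gives $R(\hat f)\le CL^2d/n+C\,\mathbb E\Phi$. Theorem 2 and $M\ge n$ complete the proof. $\square$
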